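# Optimal Strong Coresets for Radial Basis Function Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong coreset for a class of networks is a weighted subset of the training data on which every network in the class has the same loss as on the full data, up to a factor $1\pm\varepsilon$. We prove that Gaussian radial basis function neural networks (*RBFNNs*) of every width have strong coresets for the squared loss, with arbitrary labels and with output weights of any sign and magnitude. For inputs in the unit ball of $\mathbb R^d$, $L$ neurons, and centers of norm at most $R$, the optimal size as $\varepsilon\to0$ is
$$\Big(\frac{2}{d!}+o(1)\Big)\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^d .$$
The size is independent of the number of points, and its leading term is independent of $L$ and $R$. We also give explicit bounds for every $\varepsilon$. They extend to deep networks built from exponentials, logarithms and arithmetic, where one subset serves all architectures of a given size and regularity. The dependence on the network size is singly exponential, and an exponential dependence is necessary. The main tool is a theorem that matrices of network outputs have low numerical rank under every rescaling of their rows and columns.

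## 1 Introduction

An *RBFNN* of width $L$ computes a function $f(p)=\sum_{i=1}^L\alpha_ie^{-\|p-c_i\|^2}$ of its input $p\in\mathbb R^d$. Such networks are universal approximators (Park & Sandberg, 1991). They are trained by choosing the centers $c_i$ and output weights $\alpha_i$ to minimize $\sum_j(y_j-f(p_j))^2$ over labelled examples $(p_j,y_j)$.

**Coresets for RBFNNs.** Tukan et al. (2023) proposed replacing the examples by a small weighted subset that approximates this loss for all networks of a given width. For inputs in the unit ball and $\|c\|\le R$, they approximate the positive sums $\sum_jw_je^{-\|p_j-c\|^2}$ with relative error $\varepsilon$, using about $e^{12R^2}d^{1.5}/\varepsilon^2$ points. For a network they expand the square and treat its terms separately. The cross term incurs an error that scales with the $|\alpha_i|$. The quadratic term is estimated within a factor of about $L$ when all $\alpha_i\ge0$.

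**Cancellation.** These estimates do not give relative error for the loss. When a network fits well, the terms of the expanded square nearly cancel, and the loss can be arbitrarily small compared with each of them. If a network fits all examples but one, a coreset must keep that example, however small its residual. Linear algebra does not limit the number of such examples, because networks with movable centers span an infinite-dimensional space.

**Our first goal is a relative-error coreset for the loss itself, of the smallest possible size.**

**Subsets that do not depend on the model.** The wider aim of Tukan et al. was to select the data once and then use it for many deep architectures and their gradients. Their route was to approximate other functions by RBFNNs. This adds a further additive error.

**Our second goal is one subset with a relative-error guarantee for all smooth architectures in a broad class.**

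### 1.1 Our Contributions

Throughout, $C$ denotes an absolute constant whose value may change, and $N_\varepsilon=\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

(i) We show that RBFNNs have strong coresets of size at most $\big(2^{Cd^2L^2}R+\frac Cd\log\frac1\varepsilon\big)^d$, and that the optimal size is $(2/d!+o(1))N_\varepsilon^d$; see Theorem 4.1.

(ii) We obtain coresets of size $O(\log^d(1/\varepsilon))$ for deep networks with $H$ gates, with an explicit additive term that is singly exponential in $H$; see Theorem 4.2.

(iii) We prove that RBFNNs can require $\binom d{L-1}$ points and deep networks $2^{dH/4}$ points. Thus no bound is polynomial in the dimension and the network size; see Theorem 3.2.

(iv) We prove a low-rank theorem that is invariant under diagonal scaling; see Theorem 3.4. It rests on a volume bound for holomorphic maps that does not depend on the number of components; see Lemma 3.3.

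### 1.2 Related Work

Relative-error coresets are usually built by sensitivity sampling (Langberg & Schulman, 2010; Feldman & Langberg, 2011). They are well understood for linear least squares (Boutsidis et al., 2013), where Carathéodory's theorem even gives exact ones (Maalouf et al., 2019). For a single sigmoid unit, Tolochinsky et al. (2022) prove impossibility in general and obtain coresets under regularization. Sensitivities of sparse Fourier sums have been bounded for particular densities on the line (Chen & Price, 2019; Erdélyi et al., 2020). Gradient matching selects subsets for one model at a time (Mirzasoleiman et al., 2020; Killamsetty et al., 2021).

**On polylogarithmic compression.** Besides Tukan et al. (2023), the closest work is that of Wang et al. (2025). By matching moments, they compress bounded data to polylogarithmic size while preserving an analytic loss up to *additive* error. Their exponent is the dimension of an input–label pair. Our error is relative, our labels and output weights are unbounded, and for RBFNNs we find the leading constant. Our elimination step is an approximate form of the Carathéodory step used in that work and in Maalouf et al. (2019).

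**On the tools.** Karpinski & Macintyre (1997) used Khovanskii's theorem to bound the VC dimension of sigmoid networks. We use it to bound a volume. Growth estimates alone do not bound such volumes in dimension two or more (Cornalba & Shiffman, 1972), although they do bound coarse counts of zeros (Buhovsky et al., 2023). Our integration by parts is in the tradition of Chern, Levine & Nirenberg (1969) and of the length–area method. Bounding a dimension by integrating a pointwise bound on the Bergman function is a standard device; see Berman (2004). To our knowledge, Lemma 3.3 and Theorem 3.4 are new.

## 2 Preliminaries

A *data set* is a finite list of pairs $(p_j,y_j)\in\mathbb R^d\times\mathbb R$ with $\|p_j\|\le1$, together with weights $w_j>0$. Inputs may repeat. We write $\operatorname{cost}_w(f)=\sum_jw_j(y_j-f(p_j))^2$.

The open ball of radius $r$ about the origin of $\mathbb C^d$ is $\mathbb B_r$. Cubes in $\mathbb C^d=\mathbb R^{2d}$ are open and axis-parallel. The $m$-th largest singular value of a matrix $A$ is $s_m(A)$, which is zero if $m$ exceeds the rank.

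**Definition 2.1 ($\varepsilon$-coreset).** Let $\mathcal F$ be a class of real functions on the unit ball and let $\varepsilon\in(0,1)$. A vector $v$ of nonnegative weights on the data is an *$\varepsilon$-coreset* if
$$|\operatorname{cost}_v(f)-\operatorname{cost}_w(f)|\le\varepsilon\operatorname{cost}_w(f)\qquad\text{for all }f\in\mathcal F.$$
Its size is the number of nonzero weights. We let $m^*(\mathcal F,\varepsilon)$ be the supremum, over all data sets, of the smallest size of an $\varepsilon$-coreset.

For $L\ge1$ and $R\ge1$, let $\mathcal R_{d,L,R}$ be the class of RBFNNs of width $L$ with $\|c_i\|\le R$ and $\alpha_i\in\mathbb R$. We describe deep networks as circuits.

**Definition 2.2 (Circuits).** A *circuit of size $H\ge1$* is a sequence of $H$ gates. Each gate computes $aa'$, $1/a$, $e^a$ or $\log a$, where $a,a'$ are arbitrary real affine combinations of the input coordinates and earlier gates. The output is another such combination.

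A circuit is *regular* on a cube in $\mathbb C^d$ if all its gates extend holomorphically to the cube and, for each gate $e^a$, the values of $\operatorname{Im}a$ on the cube lie in an open interval of length $2\pi$. For $0<\kappa\le1$, the class $\mathcal N_{d,H,\kappa}$ consists of the real functions computed by a circuit of size $H$ that is regular on the cube of half-side $\kappa$ about every point of the real unit ball.

For example, a sigmoid unit uses two gates. On the strip $|\operatorname{Im}a|\le1$ the sigmoid has derivative of modulus at most one, so it does not enlarge imaginary parts. Hence a sigmoid network with $\Delta$ hidden layers, in which the incoming weights of each hidden unit have $\ell_1$-norm at most $W\ge1$, admits $\kappa=W^{-\Delta}$. Its biases and output weights are unrestricted.

**Counting solutions.** A solution of $k$ real equations in $k$ unknowns is *nondegenerate* if the Jacobian is invertible there. Apart from holomorphy, the following is the only property of networks that our upper bounds use.

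**Definition 2.3 (Tame class).** Let $B\ge1$ and $0<\delta\le1$. A class $\mathcal G$ of holomorphic functions on an open set $U\subseteq\mathbb C^d$ is *$(B,\delta)$-tame* if the following holds. Whenever each of $h_1,\dots,h_{2d}$ is a complex affine function plus a complex linear combination of two members of $\mathcal G$, the system
$$\operatorname{Re}h_1=\dots=\operatorname{Re}h_{2d}=0$$
has at most $B$ nondegenerate solutions in any open ball of radius $\delta$ contained in $U$.

For a class $\mathcal F$, put $\mathcal F_1=\{f-f':f,f'\in\mathcal F\}$ and $\mathcal F_2=\{g^2:g\in\mathcal F_1\}$. The next lemma follows from Khovanskii's theorem; see Appendix B.1.

**Lemma 2.4.** Let $\mathcal F$ be a class of holomorphic functions on $U$. Suppose each ball of radius $\delta$ in $U$ lies in a cube on which every member of $\mathcal F$ is computed by a regular circuit of size $H$. Then $\mathcal F_1$ and $\mathcal F_2$ are $(2^{Cd^2H^2},\delta)$-tame on $U$.

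## 3 Method

**Algorithm 1:** $\mathrm{Coreset}(P,w,\mathcal F,m)$

*Input:* a data set $P$ with weights $w$, a class $\mathcal F$, and a target size $m\ge1$.

1. Set $v:=w$.
2. While $S:=\{j:v_j>0\}$ has more than $m$ elements:
   - Among the $\xi\in[-1,1]^S$ with some coordinate equal to $1$, choose one that minimizes
   $$\sup_{f\in\mathcal F:\ \operatorname{cost}_v(f)>0}\ \frac{\big|\sum_{j\in S}\xi_jv_j(y_j-f(p_j))^2\big|}{\operatorname{cost}_v(f)}.\tag{1}$$
   - Set $v_j:=(1-\xi_j)v_j$ for all $j\in S$.
3. Return $v$.

**Overview of Algorithm 1.** Each round finds an approximate linear dependence among the losses of the remaining examples and uses it to delete at least one of them. The weights stay nonnegative, and the relative change in every cost is at most (1), read as zero if all costs vanish. We will show that (1) decays so quickly in $|S|$ that the errors of all rounds are summable.

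### 3.1 Analysis

#### 3.1.1 Lower bounds on the coreset size

We begin with the bound that our construction will match.

**Theorem 3.1.** For each $d$ and all sufficiently small $\varepsilon$, we have $m^*(\mathcal R_{d,1,1},\varepsilon)\ge2N_\varepsilon^d/d!$.

*Proof.* Let $q=\lfloor N_\varepsilon\rfloor$. For each $a\in\mathbb Z_{\ge0}^d$ with $\sum_sa_s\le q$, include the input $p_a=a/q$ twice, with labels $0$ and $1$ and unit weights. This gives $n=2\binom{q+d}d\ge2N_\varepsilon^d/d!$ examples. Suppose an $\varepsilon$-coreset $v$ omits one, and put $\xi_{a,y}=1-v_{a,y}$.

Let $k_c(p)=e^{-\|p-c\|^2}$ with $\|c\|\le1$. The quadratic $\alpha\mapsto\sum_{a,y}\xi_{a,y}(y-\alpha k_c(p_a))^2$ is bounded by $4n\varepsilon$ on $[-1,1]$. Reading off its coefficients gives
$$\Big|\sum_a\xi_{a,1}k_c(p_a)\Big|\le8n\varepsilon,\qquad\Big|\sum_a(\xi_{a,0}+\xi_{a,1})k_c(p_a)^2\Big|\le8n\varepsilon .$$
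Some $\xi_{a,y}$ equals $1$, so one of these sums has a coefficient of modulus at least $1/2$. Let $l\in\{1,2\}$ be the power of $k_c$ in that sum.

The sum equals $e^{-l\|c\|^2}\Pi(t)$, where $t_s=e^{2lc_s/q}$ and $\Pi$ is a polynomial of total degree at most $q$ with a coefficient of modulus at least $e^{-2}/2$. Letting $c$ range over $[0,d^{-1/2}]^d$ shows that $|\Pi|\le8e^2n\varepsilon$ on $[1,1+h]^d$, where $h=1/(q\sqrt d)$.

The coefficient $\ell_1$-norms of the Lagrange polynomials for the nodes $0,1/q,\dots,1$ add up to at most $(4q)^q/q!\le(4e)^q$. Interpolating in each variable, we find that $\Pi(\mathbf 1+hu)$ has coefficient $\ell_1$-norm at most $(4e)^{qd}\cdot8e^2n\varepsilon$. Substituting $u=(t-\mathbf1)/h$ multiplies this norm by at most $(2/h)^q$. Therefore
$$\log(1/\varepsilon)\le q\log q+O_d(q).$$
But $q\log q\le\log(1/\varepsilon)-N_\varepsilon\log\log\log(1/\varepsilon)$, a contradiction for small $\varepsilon$. ∎

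At constant accuracy, the width, the radius and the circuit size all matter.

**Theorem 3.2.** Let $\varepsilon\le1/2$. Then:

(i) $m^*(\mathcal R_{d,L,R},\varepsilon)\ge\max\big\{\binom d{L-1},\ (L/d)^{d/2}/L\big\}$;

(ii) $m^*(\mathcal R_{d,L,R},\varepsilon)\ge\big(2R/(d\log(20d))\big)^{d/2}$;

(iii) $m^*(\mathcal N_{d,H,\kappa},\varepsilon)\ge2^{dH/4}$ whenever $H\ge6d$.

*Proof.* All labels will be zero.

(i) For $0\le s\le L-1$, let $\Gamma_s=\{a\in\mathbb Z_{\ge0}^d:\|a\|^2=s\}$, and take the inputs $a/\sqrt L$ with $a\in\Gamma_s$. For $b\in\Gamma_s$, the function
$$f_b(p)=e^{-\|p\|^2}\prod_{j=0}^{s-1}\Big(e^{2\langle b,p\rangle/L^{3/2}}-e^{2j/L^2}\Big)$$
is an RBFNN with centers $ib/L^{3/2}$, $0\le i\le s$, all of norm at most one. For $a\ne b$ we have $\langle a,b\rangle\in\{0,\dots,s-1\}$. So $f_b$ is nonzero at exactly one input, namely $b/\sqrt L$, and every input must be kept.

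Vectors with entries in $\{0,1\}$ give $|\Gamma_{L-1}|\ge\binom d{L-1}$. Also, the $L$ sets $\Gamma_s$ cover $\{0,\dots,\lfloor\sqrt{(L-1)/d}\rfloor\}^d$, which has at least $(L/d)^{d/2}$ elements.

(ii), (iii) We quantify the isolation argument of Tukan et al. (2023). Given $\rho>0$, take the grid of spacing $h$ in $[0,d^{-1/2}]^d$, where $2\rho h^2=\log(20d)$. It has at least $(2\rho/(d\log(20d)))^{d/2}$ points. Suppose each grid point $b$ has a function $f_b$ in the class with
$$w(b)f_b(b)^2=1,\qquad w(p)f_b(p)^2\le e^{-2\rho\|p-b\|^2}\ \text{ for all grid points }p.$$
The points other than $b$ contribute at most $(1+\frac2{20d-1})^d-1<1/8$ to $\operatorname{cost}_w(f_b)$. Hence any coreset has $v(b)<2w(b)$ for all $b$. If $v(b)=0$, then $\operatorname{cost}_v(f_b)<1/4$, which is impossible.

For (ii), take $\rho=R$ and $w(p)=e^{2(1-R)\|p\|^2}$, and let $f_b$ be a multiple of the neuron with center $Rb$. For (iii), take $\rho=2^{H-d}$, unit weights, and $f_b(p)=(1-\|p-b\|^2)^\rho$. This uses $H$ product gates, and $2^{H-d}/(d\log(20d))\ge2^{H/2}$. ∎

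#### 3.1.2 Tame classes have small coresets

To obtain relative error, we must divide each network's losses by its own cost and multiply each example by its own weight. We therefore need estimates that survive arbitrary rescaling. The first is geometric.

Let $\mathrm d^c=\frac{\mathrm i}{4\pi}(\bar\partial-\partial)$, so that $\mathrm{dd}^c=\frac{\mathrm i}{2\pi}\partial\bar\partial$. Put $\beta=\mathrm{dd}^c\|z\|^2$. Then $\int_{\mathbb B_r}\beta^d=r^{2d}$.

**Lemma 3.3 (Volume bound).** Let $K\ge3$, let $\mathcal G$ be $(B,\delta)$-tame on $\mathbb B_{3K}$, and set
$$\Lambda=C^d(B^2+BK/\delta).$$
Let $\Phi=(g_0,g_1,\dots,g_k)$, where $g_0$ is a nonzero constant and the other entries are scalar multiples of members of $\mathcal G$. Then $\sigma=\mathrm{dd}^c\log\|\Phi\|^2$ satisfies
$$\int_{\mathbb B_K}\sigma^q\wedge(\beta/K^2)^{d-q}\le\Lambda^q\qquad(0\le q\le d).$$

Tameness concerns only $O(d)$ functions at a time, yet the conclusion holds for every $k$. We use it to bound singular values.

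A *scaled matrix of $\mathcal G$* is a finite matrix $A_{ij}=r_i\,g_i(p_j)\,r'_j$ with $g_i\in\mathcal G$, $\|p_j\|\le1$, and arbitrary scalars $r_i,r_j'$. For an integer $\lambda\ge1$, let
$$I_\lambda=d\int_0^{1/9}\frac{s^{d-1}}{(1+s)^{\lambda+d+1}}\,\mathrm ds .$$
Bounding $1+s$ by $10/9$ gives $I_d\ge13^{-d}$. Substituting $s=u/\lambda$ shows that $\lambda^dI_\lambda\to d!$ as $\lambda\to\infty$.

**Theorem 3.4 (Low rank under all scalings).** Let $\mathcal G$, $K$ and $\Lambda$ be as in Lemma 3.3, and let $\lambda,\tau\ge1$ be integers. Every scaled matrix $A$ of $\mathcal G$ satisfies
$$s_m(A)\le(3/K)^{\lambda\tau}\|A\|_F\qquad\text{whenever}\quad m>(\tau+1+\Lambda)^d/I_\lambda .$$

Both results are proved in Appendix B. To connect them with Algorithm 1, let $\eta(m)$ be the supremum of $s_m(A)/\|A\|_F$ over all nonzero scaled matrices of $\mathcal F_1$ and all nonzero scaled matrices of $\mathcal F_2$. The following statements are proved in Appendix A.

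**Lemma 3.5.** In a round of Algorithm 1 with $|S|=n$, the minimum of (1) is at most $\varepsilon_n:=8\sqrt n\,\eta(\lfloor n/2\rfloor)$.

**Corollary 3.6.**

(i) If $\sum_{n>m}\varepsilon_n\le\varepsilon/2$, then Algorithm 1 returns an $\varepsilon$-coreset of size at most $m$.

(ii) Let $a,b\ge1$. Suppose $\eta(m)\le3^{-d\tau}$ for all integers $\tau\ge1$ and $m>(a(\tau+b))^d$. Then
$$m^*(\mathcal F,\varepsilon)\le\Big(Ca\big(b+\log a+\tfrac1d\log\tfrac1\varepsilon\big)\Big)^d.$$

## 4 Radial Basis Function Networks

**Theorem 4.1 (Optimal coresets for RBFNNs).** For all $d,L,R\ge1$ and $\varepsilon\in(0,1)$,
$$m^*(\mathcal R_{d,L,R},\varepsilon)\le\Big(2^{Cd^2L^2}R+\frac Cd\log\frac1\varepsilon\Big)^d .$$
For fixed $d,L,R$, as $\varepsilon\to0$,
$$m^*(\mathcal R_{d,L,R},\varepsilon)=\Big(\frac2{d!}+o(1)\Big)\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^d .$$
Algorithm 1 attains both upper bounds.

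*Proof.* Every network is $e^{-\|p\|^2}$ times an exponential sum $\sum_{i\le L}\alpha_i'e^{2c_i\cdot p}$. The common factor and its square only rescale columns. So we may compute $\eta$ for the class $\mathcal F$ of these sums.

Each sum is a circuit of size $L$. It is regular on every cube in $\mathbb C^d$ of half-side $\delta=1/(R\sqrt d)$, since there $\operatorname{Im}(2c_i\cdot z)$ stays within $2<\pi$ of its value at the center. By Lemma 2.4, Theorem 3.4 applies to $\mathcal F_1$ and $\mathcal F_2$ for every $K\ge3$, with
$$\Lambda\le\Lambda_0K,\qquad\Lambda_0=2^{Cd^2L^2}R .$$

**The explicit bound.** Take $K=9$ and $\lambda=d$. Corollary 3.6(ii) then applies with $a=13$ and $b=1+9\Lambda_0$.

**The asymptotic bound.** Put $t_n=(d!\,n/2)^{1/d}$ and fix $\lambda$. For large $n$, let $\tau$ be the largest integer with
$$\lfloor n/2\rfloor>(\tau+1+\Lambda_0\tau/\log\tau)^d/I_\lambda ,$$
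and take $K=\tau/\log\tau$. As $n\to\infty$,
$$\lambda\tau\sim(\lambda^dI_\lambda/d!)^{1/d}\,t_n,\qquad\log(K/3)\sim\log t_n .$$
Since $\lambda$ is arbitrary and $\lambda^dI_\lambda\to d!$, Theorem 3.4 gives
$$\eta(\lfloor n/2\rfloor)\le\exp\big(-(1-o(1))\,t_n\log t_n\big).$$
Powers of $n$ are absorbed in the $o(1)$. Hence $\varepsilon_n\le n^{-2}\exp(-(1-o(1))t_n\log t_n)$, and
$$\sum_{n>m}\varepsilon_n\le\exp\big(-(1-o(1))\,t_m\log t_m\big).$$
Because $N_\varepsilon\log N_\varepsilon\sim\log(1/\varepsilon)$, this sum is at most $\varepsilon/2$ for some $m$ with $t_m=(1+o(1))N_\varepsilon$. Corollary 3.6(i) gives the upper bound. The lower bound follows from Theorem 3.1, since $\mathcal R_{d,1,1}\subseteq\mathcal R_{d,L,R}$. ∎

**Deep networks.** The same argument applies locally to circuits.

**Theorem 4.2.** For all $d,H\ge1$, $\kappa\in(0,1]$ and $\varepsilon\in(0,1)$,
$$m^*(\mathcal N_{d,H,\kappa},\varepsilon)\le\Big(\frac C\kappa\Big(2^{Cd^2H^2}+\log\frac1{\kappa\varepsilon}\Big)\Big)^d .$$

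*Proof.* Let $\mathcal F=\mathcal N_{d,H,\kappa}$. Cover the real unit ball by at most $(55/\kappa)^d$ closed balls of radius $\kappa/27$ centered in it. About a center $p$, use the coordinates $27(z-p)/\kappa$. In these coordinates $\mathbb B_{27}$ lies in a cube of regularity, so $\mathcal F_1$ and $\mathcal F_2$ are $(2^{Cd^2H^2},1)$-tame on $\mathbb B_{27}$.

Split the columns of a scaled matrix $A$ into blocks, one for each ball of the cover. Apply Theorem 3.4 with $K=9$, $\lambda=d$ and $\Lambda=2^{Cd^2H^2}$. In operator norm, each block $A'$ is within $3^{-d\tau}\|A'\|_F$ of a matrix of rank at most $(13(\tau+1+\Lambda))^d$.

Adding the ranks and the squared errors gives $\eta(m)\le3^{-d\tau}$ for $m>(715(\tau+1+\Lambda)/\kappa)^d$. Now apply Corollary 3.6(ii). ∎

The exponent $d$ of the logarithm cannot be lowered. Indeed, $\mathcal R_{d,1,1}\subseteq\mathcal N_{d,d+1,\kappa}$ for $\kappa\le1/(2\sqrt d)$, so Theorem 3.1 applies.

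## 5 Advantages and Limits of the Method

**One subset for many architectures.** The class $\mathcal N_{d,H,\kappa}$ does not fix a wiring or an activation. Sigmoid, tanh, softplus and Gaussian units and softmax attention are all circuits. Every network in the class has its loss preserved by the same subset. In particular, a minimizer of the coreset loss over any subclass has full loss within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the best in that subclass.

**Gradients.** Doubling the width also preserves gradients, with an error that shrinks as the loss does.

**Corollary 5.1.** Let $v$ be an $\varepsilon$-coreset for $\mathcal R_{d,2L,R}$. Let $f$ be an RBFNN of width $L$ whose centers have norm less than $R$, and let $D$ be a directional derivative in its parameters. Then
$$|D\operatorname{cost}_v(f)-D\operatorname{cost}_w(f)|\le2\varepsilon\Big(\operatorname{cost}_w(f)\sum_jw_j\,(Df)(p_j)^2\Big)^{1/2}.$$

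*Proof.* For $s>0$, difference quotients express $f\pm sDf$ as pointwise limits of members of $\mathcal R_{d,2L,R}$. So the coreset inequality holds for both functions. For any weights, their costs differ by $2sD\operatorname{cost}(f)$. The left side is therefore at most
$$\varepsilon\Big(\operatorname{cost}_w(f)/s+s\sum_jw_j(Df)(p_j)^2\Big).$$
Take the infimum over $s$. ∎

**Limits.** Our results concern the size of coresets. Evaluating (1) requires global optimization over the class, and we claim no bound on the running time. The constants are large, so the asymptotic formula takes effect only at very small $\varepsilon$.

## 6 Conclusion and Future Work

RBFNNs of every width admit strong coresets whose size is independent of the number of examples. At high accuracy, a network of any fixed width needs asymptotically no more examples than a single neuron. Deep networks with regular gates also admit coresets of size polylogarithmic in $1/\varepsilon$.

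Three questions remain for RBFNNs. At constant accuracy and fixed $d$ and $L$, the dependence on the radius lies between $R^{d/2}$ and $R^d$; which exponent is correct? Is the size polynomial in $L$ for fixed $d$, or in $d$ for fixed $L$? A bound on $B$ that is polynomial in $L$ would settle the first half of this question through Theorem 3.4. Finally, can coresets of comparable size be computed efficiently?

## References

Berman, R. Bergman kernels and local holomorphic Morse inequalities. *Math. Z.*, 2004.

Boutsidis, C., Drineas, P., and Magdon-Ismail, M. Near-optimal coresets for least-squares regression. *IEEE Trans. Inf. Theory*, 2013.

Buhovsky, L., Polterovich, I., Polterovich, L., Shelukhin, E., and Stojisavljević, V. Persistent transcendental Bézout theorems. arXiv:2307.02937, 2023.

Chen, X. and Price, E. Active regression via linear-sample sparsification. *COLT*, 2019.

Chern, S. S., Levine, H. I., and Nirenberg, L. Intrinsic norms on a complex manifold. In *Global Analysis*, 1969.

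Colding, T. H. and Minicozzi, W. P. *A Course in Minimal Surfaces*. AMS, 2011.

Cornalba, M. and Shiffman, B. A counterexample to the "transcendental Bezout problem". *Ann. of Math.*, 1972.

Erdélyi, T., Musco, C., and Musco, C. Fourier sparse leverage scores and approximate kernel learning. *NeurIPS*, 2020.

Feldman, D. and Langberg, M. A unified framework for approximating and clustering data. *STOC*, 2011.

Gabrielov, A. and Vorobjov, N. Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, 2004.

Karpinski, M. and Macintyre, A. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. Syst. Sci.*, 1997.

Khovanskii, A. G. *Fewnomials*. AMS, 1991.

Killamsetty, K., et al. GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training. *ICML*, 2021.

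Langberg, M. and Schulman, L. J. Universal ε-approximators for integrals. *SODA*, 2010.

Lotz, M. and Natarajan, A. Khovanskii's Bezout-type theorem for Pfaffian functions: A self-contained proof, and applications. arXiv:2607.29267, 2026.

Maalouf, A., Jubran, I., and Feldman, D. Fast and accurate least-mean-squares solvers. *NeurIPS*, 2019.

Mirzasoleiman, B., Bilmes, J., and Leskovec, J. Coresets for data-efficient training of machine learning models. *ICML*, 2020.

Park, J. and Sandberg, I. W. Universal approximation using radial-basis-function networks. *Neural Computation*, 1991.

Tolochinsky, E., Jubran, I., and Feldman, D. Generic coreset for scalable learning of monotonic kernels: Logistic regression, sigmoid and more. *ICML*, 2022.

Tukan, M., Zhou, S., Maalouf, A., Rus, D., Braverman, V., and Feldman, D. Provable data subset selection for efficient neural network training. arXiv:2303.05151, 2023.

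Wang, H.-Y., Luo, D., Poggio, T., Chuang, I. L., and Ziyin, L. A universal compression theory for lottery ticket hypothesis and neural scaling laws. arXiv:2510.00504, 2025.

## Appendix A. Coreset Constructions

### A.1 Proof of Lemma 3.5

Write $\operatorname{cost}=\operatorname{cost}_v$ and $k=\lfloor n/2\rfloor\ge1$. For each $f$ of positive cost, define $a_f\in\mathbb R^S$ by
$$a_f(j)=v_j(y_j-f(p_j))^2/\operatorname{cost}(f).$$
If there is no such $f$, the claim is trivial.

Consider a finite convex combination $M=\sum_i\nu_ia_{f_i}a_{f_i}^\top$, numbered so that $f_1$ has the smallest cost. Then $M=A^\top A$, where row $i$ of $A$ is $\sqrt{\nu_i}\,a_{f_i}$. Put $\rho_j=y_j-f_1(p_j)$ and $g_i=f_1-f_i$. Then
$$A_{ij}=\frac{\sqrt{\nu_i}}{\operatorname{cost}(f_i)}\,v_j\big(\rho_j^2+2\rho_jg_i(p_j)+g_i(p_j)^2\big).$$
Split $A=A^{(0)}+A^{(1)}+A^{(2)}$ according to the three terms. The first matrix has rank at most one. The other two are scaled matrices of $\mathcal F_1$ and $\mathcal F_2$, respectively.

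By the choice of $f_1$ and the triangle inequality,
$$\sum_jv_j\rho_j^2\le\operatorname{cost}(f_i),\qquad\sum_jv_jg_i(p_j)^2\le4\operatorname{cost}(f_i).$$
Hence row $i$ of $A^{(1)}$ and of $A^{(2)}$ has $\ell_1$-norm at most $4\sqrt{\nu_i}$, and both matrices have Frobenius norm at most $4$. In operator norm, each is within $4\eta(k)$ of a matrix of rank at most $k-1$. So $A$ is within $8\eta(k)$ of a matrix of rank at most $2k-1<n$. It follows that $\lambda_{\min}(M)\le64\eta(k)^2$.

This bound persists on the closed convex hull of the matrices $a_fa_f^\top$, which is compact. Moreover, $\lambda_{\min}(M)$ is the minimum of $\operatorname{tr}(QM)$ over positive semidefinite $Q$ of trace one. By the minimax theorem, a single such $Q$ satisfies $a_f^\top Qa_f\le64\eta(k)^2$ for all $f$.

Choose $j$ maximizing $Q_{jj}$, so that $Q_{jj}\ge1/n$. Let $\xi$ be column $j$ of $Q$ divided by $Q_{jj}$. Then $\xi_j=1$, and Cauchy–Schwarz for $Q$ gives $\|\xi\|_\infty\le1$ and
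$$|\langle a_f,\xi\rangle|\le\big(a_f^\top Qa_f/Q_{jj}\big)^{1/2}\le8\sqrt n\,\eta(k).\qquad∎$$

### A.2 Proof of Corollary 3.6

(i) Each support size $n>m$ occurs in at most one round. That round multiplies every positive cost by a factor in $[1-\varepsilon_n,1+\varepsilon_n]$, and zero costs stay zero. The product of the factors lies in $[1-\varepsilon/2,e^{\varepsilon/2}]\subseteq[1-\varepsilon,1+\varepsilon]$.

(ii) Let $n_\tau=\lceil4(a(\tau+b))^d\rceil$. For $n>n_\tau$ we have $\eta(\lfloor n/2\rfloor)\le3^{-d\tau}$. For $\tau\ge b$ we have $n_{\tau+1}\le(15a\tau)^d$. If also $\tau\ge C\log(2a)$, then
$$\sum_{n_\tau<n\le n_{\tau+1}}\varepsilon_n\le\big(8(15a\tau)^{3/2}3^{-\tau}\big)^d\le2^{-d\tau}.$$
Take $\tau_0=\lceil b+C\log(2a)+d^{-1}\log_2(4/\varepsilon)\rceil$. The sum over $\tau\ge\tau_0$ is at most $\varepsilon/2$. So (i) applies with $m=n_{\tau_0}\le(15a\tau_0)^d$. ∎

## Appendix B. Proofs of the Main Tools

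We use two classical results.

**Theorem B.1** (Khovanskii, 1991; see Gabrielov & Vorobjov, 2004, and Lotz & Natarajan, 2026). Let $\phi_1,\dots,\phi_r$ be real analytic functions on $\mathbb R^k$. Suppose each first partial derivative of $\phi_j$ is a polynomial of degree at most $\alpha$ in the coordinates and $\phi_1,\dots,\phi_j$. Then $k$ polynomial equations of degree at most $b$ in the coordinates and $\phi_1,\dots,\phi_r$ have at most $2^{r(r-1)/2}b^k(k(\alpha+b))^r$ nondegenerate solutions.

Such a sequence is called a *chain* of length $r$ and degree $\alpha$.

**Theorem B.2** (Mean value inequality). Let $X$ be a closed $d$-dimensional complex submanifold of the ball $\{\|\zeta\|<r\}$ in $\mathbb C^N$, with $0\in X$. Let $u\ge0$ be smooth and plurisubharmonic on $X$. Then, for $0<s\le r^2$,
$$\int_{X\cap\{\|\zeta\|^2<s\}}u\,(\mathrm{dd}^c\|\zeta\|^2)^d\ge s^du(0).$$

This is a case of the mean value inequality for nonnegative subharmonic functions on minimal submanifolds (Colding & Minicozzi, 2011, Chapter 1).

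### B.1 Proof of Lemma 2.4

A system as in Definition 2.3 involves at most $8d$ circuits, all regular on one cube. Parametrize the cube by $\mathbb R^{2d}$, writing each real coordinate as an affine function of $\tanh s_l$. This preserves nondegeneracy.

Begin a chain with the $2d$ functions $\tanh s_l$, and process the gates in order. Inductively, the real and imaginary parts of a gate's arguments are affine combinations of earlier members of the chain.

- For a gate $aa'$, append its real and imaginary parts. Here $\mathrm d(aa')=a\,\mathrm da'+a'\,\mathrm da$.
- For a gate $1/a$ or $\log a$, regularity implies $a\ne0$. Append $Q=1/|a|^2$, which satisfies $\mathrm dQ=-Q^2\,\mathrm d|a|^2$. Then append the real and imaginary parts of the gate, using $\mathrm d(1/a)=-(Q\bar a)^2\mathrm da$ or $\mathrm d\log a=Q\bar a\,\mathrm da$.
- For a gate $e^a$ with $|\operatorname{Im}a-\vartheta|<\pi$, append $E=e^{\operatorname{Re}a}$, $T=\tan((\operatorname{Im}a-\vartheta)/2)$ and $V=1/(1+T^2)$. Their differentials are $E\,\mathrm d\operatorname{Re}a$, $\frac12(1+T^2)\,\mathrm d\operatorname{Im}a$ and $-2TV^2\mathrm dT$. Then append the real and imaginary parts of $e^a=e^{\mathrm i\vartheta}EV(1+\mathrm iT)^2$.

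Each gate adds at most five members and raises the degree by at most a constant. So the chain has length and degree $O(dH)$. The equations have degree at most two in its members. Theorem B.1 bounds the number of nondegenerate solutions by $2^{Cd^2H^2}$. ∎

### B.2 Proof of Lemma 3.3

We integrate by parts and expand the result into terms that each involve few entries of $\Phi$. Tameness bounds each term, and the bounds sum back to the volumes being estimated.

**Setup.** Rescale the coordinates by $1/(2K)$. The class is then $(B,\delta')$-tame on $\mathbb B_{3/2}$, where $\delta'=\delta/(2K)\le1/2$. Until the last step, $\beta$ refers to the new coordinates. Discard entries of $\Phi$ that vanish identically.

Put $\mu_i=|g_i|^2/\|\Phi\|^2$. These functions are smooth and sum to one. Off the null set where some $g_i$ vanishes, put
$$\theta_i=\arg g_i,\qquad b_i=\partial\log\mu_i=\frac{\mathrm dg_i}{g_i}-\sum_j\mu_j\frac{\mathrm dg_j}{g_j}.$$
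For a $(1,0)$-form $b$, write $[b]=\frac{\mathrm i}{2\pi}b\wedge\bar b$. Differentiation gives
$$\mathrm d^c\log\|\Phi\|^2=\frac1{2\pi}\sum_i\mu_i\,\mathrm d\theta_i,\qquad\sigma=\sum_i\mu_i[b_i]=\sum_{i<j}\mu_i\mu_j[b_i-b_j].\tag{2}$$
Note that $b_i-b_j=\mathrm d\log(g_i/g_j)$. Define smooth functions $V_q\ge0$ by $\sigma^q\wedge\beta^{d-q}=V_q\beta^d$.

Fix $1\le q\le d$. Expand the closed form $T=\sigma^{q-1}\wedge\beta^{d-q}$ using the last expression in (2) and $\beta=\sum_s[\mathrm dz_s]$:
$$T=\sum_J\mu_J\Omega_J .$$
Here $J$ is an ordered list of $q-1$ pairs $i_l<j_l$ and $d-q$ coordinate indices $s$, and
$$\mu_J=\prod_l\mu_{i_l}\mu_{j_l},\qquad\Omega_J=\bigwedge_l[b_{i_l}-b_{j_l}]\wedge\bigwedge_s[\mathrm dz_s].$$
The form $\Omega_J$ is the pullback of a volume form on $(\mathbb C^*)^{q-1}\times\mathbb C^{d-q}$ under the holomorphic map $\zeta_J$ with components $g_{i_l}/g_{j_l}$ and $z_s$.

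**Step 1: an inequality along curves.** Let $x$ be one of the $2d$ real coordinates. Let $\psi$ be a real $C^1$ function that vanishes outside $\mathbb B_1$. Fix $i$ and $J$, and put $\varrho=\psi\mu_i\mu_J$. We claim that
$$\frac1{2\pi}\int|\varrho|\,|\mathrm dx\wedge\mathrm d\theta_i\wedge\Omega_J|\le B\int|\mathrm dx\wedge\mathrm d\varrho\wedge\Omega_J|+\frac B{\delta'}\sum_{x'}\int|\varrho|\,|\mathrm dx\wedge\mathrm dx'\wedge\Omega_J|,\tag{3}$$
where $x'$ ranges over the real coordinates.

Let $D$ be $\mathbb B_1$ with the zeros of $g_i$ and of all $g_{i_l},g_{j_l}$ removed. Then $\varrho$ vanishes on $\partial D$. Apply the coarea formula and Sard's theorem to the map $(x,\zeta_J)$ on $D$. Arc length satisfies $\mathrm ds\le\sum_{x'}|\mathrm dx'|$. So it suffices to prove, for each component $\gamma$ of a regular fiber, that
$$\frac1{2\pi}\int_\gamma|\varrho|\,|\mathrm d\theta_i|\le B\int_\gamma|\mathrm d\varrho|+\frac B{\delta'}\int_\gamma|\varrho|\,\mathrm ds.\tag{4}$$

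Let $x^*$ be the other real coordinate belonging to the same complex coordinate as $x$. At a point of $\gamma$, the kernel of $\mathrm d\zeta_J$ is a complex line on which $\mathrm dx\ne0$. So $(\mathrm dx,\mathrm dx^*)$ is injective on this line, and $\mathrm dx^*$ never vanishes along $\gamma$. Thus $\gamma$ is not a circle. It is a closed submanifold of $D$, so it leaves every compact subset of $D$ in both directions. In particular, $\varrho\to0$ at both ends.

Cut $\gamma$ into arcs of length $\delta'$ and at most two shorter arcs, each running to an end. On every arc $\gamma'$,
$$\sup_{\gamma'}|\varrho|\le\int_{\gamma'}|\mathrm d\varrho|+\frac1{\delta'}\int_{\gamma'}|\varrho|\,\mathrm ds.\tag{5}$$
For a full arc, this follows by comparing $|\varrho|$ with its average. For a shorter arc, it follows from the limit zero at the end.

Each arc lies in a ball of radius $\delta'$ inside $\mathbb B_{3/2}$. Fix $\vartheta$, and consider the points of $\gamma'$ at which $\theta_i\equiv\vartheta\pmod{2\pi}$ and $\mathrm d\theta_i\neq0$ along $\gamma$. They are nondegenerate solutions of the $2d$ real equations
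$$g_{i_l}=u_l\,g_{j_l},\qquad z_s=u_s',\qquad x=u'',\qquad\operatorname{Im}(e^{-\mathrm i\vartheta}g_i)=0,$$
where the constants $u_l,u_s',u''$ specify the fiber. By tameness there are at most $B$ such points. Integrating over $\vartheta\in[0,2\pi)$ gives $\int_{\gamma'}|\mathrm d\theta_i|\le2\pi B$. Multiply this by (5) and sum over the arcs. This proves (4), and hence (3).

**Step 2: summing the terms.** Define a Hermitian seminorm on $(1,0)$-forms by $[b]\wedge\Omega_J=|b|_J^2\,\beta^d$. Since $\Omega_J$ has bidegree $(d-1,d-1)$, Cauchy–Schwarz gives, for real functions $u,u'$,
$$|\mathrm du\wedge\mathrm du'\wedge\Omega_J|\le4\pi\,|\partial u|_J\,|\partial u'|_J\,\beta^d.\tag{6}$$
From $[\partial u]\le\|\nabla u\|^2\beta$ we obtain
$$\sum_{i,J}\mu_i\mu_J\,|\partial u|_J^2\le\|\nabla u\|^2\,V_{q-1}.\tag{7}$$
We also have
$$\sum_{i,J}\mu_i\mu_J\,|\partial\log(\mu_i\mu_J)|_J^2\le4d^2V_q.\tag{8}$$

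To prove (8), write $\partial\log(\mu_i\mu_J)=b_i+\sum_l(b_{i_l}+b_{j_l})$, which has $2q-1$ terms. By (2), $\sum_{i,J}\mu_i\mu_J|b_i|_J^2=V_q$. For the other terms, use
$$[b_i]\wedge[b_i-b_j]=[b_j]\wedge[b_i-b_j]=[b_i]\wedge[b_j],\qquad\sum_{i<j}\mu_i\mu_j[b_i]\wedge[b_j]=\tfrac12\sigma^2 .$$
These identities give $\sum_{i,J}\mu_i\mu_J|b_{i_l}|_J^2=V_q/2$ for each $l$, and likewise for $b_{j_l}$. Minkowski's inequality now yields (8).

**Step 3: a recursion.** Let $\chi_q=(1-\|z\|^2)_+^{2q+2}$ and $M_q=\int\chi_qV_q\,\beta^d$. Each $M_q$ is finite, and $M_0\le1$. For $q\ge1$, the derivatives $\psi_x=\partial\chi_q/\partial x$ satisfy
$$|\psi_x|\le Cd\sqrt{\chi_q\chi_{q-1}}\le Cd\,\chi_{q-1},\qquad\|\nabla\psi_x\|\le Cd^2\chi_{q-1}.$$
By Stokes' theorem and (2),
$$M_q=-\int\mathrm d\chi_q\wedge\mathrm d^c\log\|\Phi\|^2\wedge T\le\sum_{x,i,J}\frac1{2\pi}\int|\psi_x|\,\mu_i\mu_J\,|\mathrm dx\wedge\mathrm d\theta_i\wedge\Omega_J|.$$
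Apply (3) with $\psi=\psi_x$, noting that
$$\mathrm d\varrho=\mu_i\mu_J\big(\mathrm d\psi_x+\psi_x\,\mathrm d\log(\mu_i\mu_J)\big).$$
Then use (6), Cauchy–Schwarz over $(i,J)$, and (7) and (8). This gives
$$\begin{aligned}M_q&\le4\pi B\sum_x\int\Big(\|\nabla\psi_x\|V_{q-1}+2d\,|\psi_x|\sqrt{V_{q-1}V_q}+\frac{2d}{\delta'}|\psi_x|V_{q-1}\Big)\beta^d\\&\le Cd^3B\Big(\frac{M_{q-1}}{\delta'}+\sqrt{M_{q-1}M_q}\Big).\end{aligned}$$
Since $M_q$ is finite, it follows that $M_q\le Cd^6(B^2+B/\delta')M_{q-1}$. Therefore
$$M_q\le\big(Cd^6(B^2+2BK/\delta)\big)^q.$$

The original ball $\mathbb B_K$ is now $\mathbb B_{1/2}$, on which $\chi_q\ge(3/4)^{2d+2}$. The original form $\beta/K^2$ is now $4\beta$. For $q\ge1$, the resulting factors are absorbed by $C^d$ in the definition of $\Lambda$. For $q=0$, the integral in the lemma equals one. ∎

### B.3 Proof of Theorem 3.4

Put $t=\lambda\tau$ and suppose $s_m(A)>(3/K)^t\|A\|_F$. We show that $m\le(\tau+1+\Lambda)^d/I_\lambda$.

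Let $\Phi=(g_0,r_1g_1,r_2g_2,\dots)$ with a constant $g_0>0$, and put
$$Z=\sum_j|r'_j|^2\|\Phi(p_j)\|^2=\|A\|_F^2+g_0^2\sum_j|r'_j|^2 .$$
Choose $g_0$ so small that $s_m(A)^2\ge(9/K^2)^tZ$. Define
$$F(z)=(1,z)^{\otimes\tau}\otimes(K,z)\otimes\Phi(z),\qquad\omega=\mathrm{dd}^c\log\|F\|^2 .$$
For a holomorphic function $h$ on $\mathbb B_{3K}$, put
$$E_h(z)=\frac{|h(z)|^2}{(1+\|z\|^2)^t\,\|\Phi(z)\|^2}.$$

**Step 1: the total mass.** We have $\omega=\mathrm{dd}^c\phi(\|z\|^2)+\sigma$, where $\phi(s)=\tau\log(1+s)+\log(K^2+s)$ and $\sigma=\mathrm{dd}^c\log\|\Phi\|^2$. On the sphere $\|z\|=K$,
$$\mathrm d^c\phi(\|z\|^2)=\phi'(K^2)\,\mathrm d^c\|z\|^2 .$$
By Stokes' theorem, we may therefore replace $\mathrm{dd}^c\phi(\|z\|^2)$ by $\phi'(K^2)\beta$ when integrating over $\mathbb B_K$ against a smooth closed form. Do this one factor at a time. Since $\phi'(K^2)\le(\tau+1)/K^2$, Lemma 3.3 and the binomial theorem give
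$$\int_{\mathbb B_K}\omega^d=\int_{\mathbb B_K}\big(\phi'(K^2)\beta+\sigma\big)^d\le(\tau+1+\Lambda)^d.\tag{9}$$

**Step 2: a pointwise bound in the inner ball.** We claim that for $\|x\|\le K/2$ and every holomorphic $h$,
$$I_\lambda\,E_h(x)\le\int_{\mathbb B_K}E_h\,\omega^d.\tag{10}$$

Let $e=F(x)/\|F(x)\|$ and $\ell(z)=\langle F(z),e\rangle$, which is holomorphic in $z$. Where $\ell\ne0$, put $G=F/\ell-e$. Then
$$G(x)=0,\qquad1+\|G\|^2=\|F\|^2/|\ell|^2,\qquad\omega=\mathrm{dd}^c\log(1+\|G\|^2).$$
The map $G$ is an injective immersion, because $Kg_0,g_0z_1,\dots,g_0z_d$ occur among the entries of $F$. On the sphere $\|z\|=K$, the tensor factor $(K,z)$ gives
$$\frac{|\ell|^2}{\|F\|^2}\le\frac{(K^2+K\|x\|)^2}{2K^2(K^2+\|x\|^2)}\le\frac9{10}.$$
So on this sphere either $\ell=0$ or $\|G\|\ge1/3$. Hence $G$ maps
$$W=\{z\in\mathbb B_K:\ \ell(z)\ne0,\ \|G(z)\|<1/3\}$$
properly into the ball of radius $1/3$. Its image is a closed complex submanifold through the origin.

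On $W$, the function
$$u=E_h\,(1+\|G\|^2)^\lambda=|h/\ell^\lambda|^2\,(K^2+\|z\|^2)^\lambda\,\|\Phi\|^{2\lambda-2}$$
is the squared norm of a holomorphic map, so it is plurisubharmonic. Write $\beta_G=\mathrm{dd}^c\|G\|^2$. In the notation of Appendix B.2,
$$\omega=\frac{\beta_G}{1+\|G\|^2}-\frac{[\partial\|G\|^2]}{(1+\|G\|^2)^2}.$$
The form $[\partial\|G\|^2]$ has rank at most one and is at most $\|G\|^2\beta_G$. Taking determinants gives $\omega^d\ge(1+\|G\|^2)^{-d-1}\beta_G^d$. Thus
$$\int_{\mathbb B_K}E_h\,\omega^d\ge\int_Wu\,(1+\|G\|^2)^{-\lambda-d-1}\beta_G^d .$$
The weight on the right decreases with $\|G\|^2$. It is therefore a positive mixture of indicators of the sets $\{\|G\|^2<s\}$ with $s\le1/9$. Applying Theorem B.2 to each of them bounds the right side below by $I_\lambda u(x)=I_\lambda E_h(x)$. This proves (10).

**Step 3: counting dimensions.** There is an $m$-dimensional complex space of row vectors $\xi$ with $\|\xi A\|\ge s_m(A)\|\xi\|$. The corresponding functions $h=\sum_i\xi_ir_ig_i$ form an $m$-dimensional space $\mathcal H$, because $(\xi A)_j=r_j'h(p_j)$.

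Let $h\in\mathcal H$ and $K/2<\|z\|<K$. Using $|h|\le\|\xi\|\,\|\Phi\|$ and $1+\|p_j\|^2\le2$, we get
$$E_h(z)\le\Big(\frac4{K^2}\Big)^t\|\xi\|^2\le\frac{(8/K^2)^t}{s_m(A)^2}\sum_j|r'_j|^2\|\Phi(p_j)\|^2E_h(p_j)\le\max_jE_h(p_j).$$
The last inequality uses the choice of $g_0$. Since $\|p_j\|\le1\le K/2$, it follows that (10) holds at *every* $x\in\mathbb B_K$ when $h\in\mathcal H$.

Take an orthonormal basis $h_1,\dots,h_m$ of $\mathcal H$ for the Hilbert norm $\|h\|^2=\int_{\mathbb B_K}E_h\,\omega^d$. At every point of $\mathbb B_K$,
$$\sum_{l=1}^mE_{h_l}=\max_{h\in\mathcal H,\ \|h\|=1}E_h\le\frac1{I_\lambda}.$$
Integrating against $\omega^d$ and using (9) gives $m\le(\tau+1+\Lambda)^d/I_\lambda$. ∎
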